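# THE COORDINATE-FREE IMPLICIT BIAS OF ADAM ON SPD AND HYPERBOLIC MANIFOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adam can be run on a Riemannian manifold by applying it to the coordinates of the gradient in an orthonormal frame, but the resulting algorithm depends on an arbitrary choice of coordinates. This paper shows that for the Cholesky frame on symmetric positive definite matrices the dependence disappears asymptotically, once the off-diagonal stepsizes are multiplied by $\sqrt2$. Consider any geodesically convex objective with bounded gradient and Hessian. Full-batch Adam with a small constant or decreasing stepsize follows, up to sublinear error, the geodesic ray that solves an affine-invariant variational problem. Its gradients converge in mean square to a diagonal matrix. On separable exponential losses, Adam with equal decay rates, vanishing stepsizes and no stability constant maximizes the margin in the Thompson metric, the analogue of the spectral norm. An entrywise method thus acquires the implicit bias of a spectral one. The factor $\sqrt2$ is optimal, and the conclusion fails for the square-root frame and for parallel transport. On hyperbolic spaces with the half-space frame, the results hold without any correction factor.

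## 1 INTRODUCTION

Many parameters in machine learning have a geometric structure. Covariances and learned metrics are symmetric positive definite (SPD) matrices, and hierarchical data are often represented in hyperbolic spaces. Training then leads to a problem

$$\min_{X\in\mathcal M}F(X), \tag{1}$$

where $\mathcal M$ is a Riemannian manifold. In important cases, such as separable classification (Soudry et al., 2018), robust subspace recovery (Zhang, 2016) and scaling problems (Bürgisser et al., 2019), the infimum need not be attained. The iterates then diverge, and what is learned is the direction in which they diverge. The choice of this direction by an algorithm is called its implicit bias.

In Euclidean spaces, the implicit bias reflects the norm behind the update rule. Gradient descent maximizes the $\ell_2$ margin (Soudry et al., 2018). Adam (Kingma & Ba, 2015) maximizes the entrywise $\ell_\infty$ margin (Zhang et al., 2024), which depends on the coordinate axes. Spectral descent and Muon act on singular values and maximize the spectral-norm margin (Fan et al., 2025). Gronich & Vardi (2026) obtained related results for homogeneous networks.

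On manifolds there are no preferred axes. Bonnabel (2013) generalized stochastic gradient descent, which does not need them. Bécigneul & Ganea (2019) argued that coordinate-wise adaptivity lacks an intrinsic meaning, and adapted only across the factors of a product. Lezcano-Casado (2020) raised a similar objection. Anonymous (2026) instead fixed an orthonormal frame and applied Adam to the frame coordinates, which gives the RAdam algorithm. The analysis there concerns bounded iterates of an AMSGrad variant whose coordinate-wise scaling factors are forced together. It leaves open whether fully coordinate-wise updates compute anything geometric.

Divergent iterates on manifolds have been studied for intrinsic methods. Hirai & Sakabe (2024) identified the limit of gradient descent on Hadamard manifolds. Hirai (2025a; 2025b) treated flows generated by other convex functions of the gradient, and Doğan et al. (2026) developed a discrete-time counterpart, Hadamard mirror descent. A basic hypothesis in Hirai's theory is that the function generating the update is invariant under parallel transport. RAdam on the SPD manifold violates this hypothesis. Nevertheless, after one constant is changed, we show that its limit is the one that the invariant theory predicts.

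Our contributions are the following.

- We prove that RAdam in the Cholesky frame, with off-diagonal gain $c\ge\sqrt2$, tracks a geodesic ray that is independent of the basis, the initial point and the decay rates. Constant stepsizes are allowed, and the iterates need not be bounded.
- We prove that on separable exponential losses RAdam maximizes the Thompson margin, at the rate $O(\log T/\sqrt T)$.
- We obtain both results for products of hyperbolic spaces with the unmodified gain $c=1$.
- We show that on SPD matrices the invariance fails for every $c<\sqrt2$, and that two other natural frames can lose a factor of order $n$ in the margin.

Section 2 collects the preliminaries. Section 3 states the algorithm and the main results. Section 4 gives an application and the counterexamples, and Section 5 concludes. The proofs are in the Appendix.

## 2 PRELIMINARIES

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, with the Frobenius inner product and norm $\|\cdot\|$. The spectral and trace norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm tr}$. We write $\operatorname{dg}V$ and $\operatorname{off}V$ for the diagonal and off-diagonal parts of $V$, and $\lambda(V)$ for its eigenvalues in nonincreasing order. Scalar functions act componentwise on vectors and through the eigenvalues on symmetric matrices.

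### 2.1 Riemannian Optimization

The SPD manifold $\mathcal S^n_{++}$ carries the affine-invariant metric $\operatorname{tr}(X^{-1}UX^{-1}V)$. Let $X=L_XL_X^T$ be the Cholesky decomposition, with $L_X$ lower triangular. The map $V\mapsto L_XVL_X^T$ is an isometry from $\mathcal S^n$ onto the tangent space at $X$. We call it the *Cholesky frame*. Vector transport by parallelization (Huang et al., 2017) moves a tangent vector by keeping its coordinate matrix $V$ fixed.

The exponential mapping, the coordinates of its inverse, and the distance are

$$\mathrm{Exp}_X(L_XVL_X^T)=L_Xe^VL_X^T,\qquad \Xi_X(Y)=\log(L_X^{-1}YL_X^{-T}),\qquad d(X,Y)=\|\Xi_X(Y)\|. \tag{2}$$

The Thompson distance is $\|\Xi_X(Y)\|_{\rm op}$. The coordinates of the Riemannian gradient are $G(X)=L_X^{-1}\operatorname{grad}F(X)L_X^{-T}$. A change of basis $X\mapsto AXA^T$ replaces $G(X)$ by an orthogonally similar matrix. Hence the eigenvalues of $G(X)$ are intrinsic, while its entries are not. If $F$ is geodesically convex, then

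$$F(Z)\ge F(Y)+\langle G(Y),\Xi_Y(Z)\rangle. \tag{3}$$

### 2.2 Riemannian Manifolds

Let $\mathfrak p\subseteq\mathcal S^n$ be a subspace defined by equations of the forms $V_{ij}=0$ and $V_{ij}=\pm V_{kl}$, none of which ties a diagonal entry to an off-diagonal one. We call $\mathcal M=\exp\mathfrak p$ a *Cholesky space* if $L_X\mathcal ML_X^T=\mathcal M$ for every $X\in\mathcal M$. By (2), it is a complete, geodesically convex submanifold. Everything in Section 2.1 applies to it, with coordinates in $\mathfrak p$.

SPD manifolds, Euclidean spaces, hyperbolic spaces and their products are Cholesky spaces. The details are in Appendix 6.1.

### 2.3 Adam and Its Spectral Counterpart

On a coordinate whose gradient is constantly $s$, Adam with stability constant $\varepsilon>0$ moves with velocity $-\varphi(s)$. This function, its primitive, and the convex conjugate of the primitive are

$$\varphi(s)=\frac{s}{|s|+\varepsilon},\qquad h(s)=\int_0^s\varphi,\qquad h^*(v)=-\varepsilon\big(|v|+\log(1-|v|)\big), \tag{4}$$

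where $h^*(v)=+\infty$ for $|v|\ge1$. For $\varepsilon=0$ we set $h(s)=|s|$. An intrinsic method on $\mathcal S^n_{++}$ is obtained by applying $\varphi$ to the eigenvalues of the gradient:

$$Y_{t+1}=L_{Y_t}\exp\big(-\alpha_t\varphi(G(Y_t))\big)L_{Y_t}^T. \tag{5}$$

This is a smoothed form of spectral descent. Define

$$Q(V)=\operatorname{tr}h(V),\qquad Q^*(V)=\operatorname{tr}h^*(V),\qquad q_*=\inf_{X\in\mathcal M}Q(G(X)).$$

For geodesically convex $F$, let $F^\infty(\xi)=\lim_{s\to\infty}F(e^{s\xi})/s$ be the recession function. The variational problem associated with (5) is

$$\min_{\xi\in\mathfrak p}\ F^\infty(\xi)+Q^*(\xi). \tag{6}$$

Problems of this form, and their duality with $q_*$, are due to Hirai (2025b). We derive the instance of the duality that we need.

Finally, let $\gamma=\inf_{X\in\mathcal M}\|G(X)\|_{\rm tr}$. Inequality (3) and the triangle inequality for the Thompson distance give

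$$\limsup_{d(I,X)\to\infty}\ \frac{-F(X)}{\|\log X\|_{\rm op}}\le\gamma. \tag{7}$$

We call the ratio in (7) the *Thompson margin* of $X$. Hirai (2025a) used this kind of trace-norm duality to characterize the noncommutative rank.

## 3 IMPLICIT BIAS OF ADAM ON RIEMANNIAN MANIFOLDS

### 3.1 Algorithm Design

The orthonormal coordinates of $V\in\mathcal S^n$ are $V_{ii}$ and $\sqrt2V_{ij}$ for $i<j$. Algorithm 1 applies Adam to these coordinates and multiplies the off-diagonal stepsizes by a gain $c$. For $c=1$ and $\mathcal M=\mathcal S^n_{++}$, it is the RAdam algorithm of Anonymous (2026) with a constant first decay rate. We abbreviate $L_t=L_{X_t}$ and $G_t=G(X_t)$.

---
**Algorithm 1** RAdam with off-diagonal gain $c$

**Require:** $X_1\in\mathcal M$; decay rates $\beta_1,\beta_2\in[0,1)$; stepsizes $\{\alpha_t\}$; $\varepsilon\ge0$; $c>0$.

Set $m_0=v_0=0$. For $t=1,2,\dots$:

1. Receive a gradient estimate $g_t\in\mathfrak p$ at $X_t$.
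2. Set $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$ and $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t\odot g_t$, where $\odot$ is the entrywise product.
3. Set $\hat m=m_t/(1-\beta_1^t)$ and $\hat v=v_t/(1-\beta_2^t)$.
4. With the convention $0/0=0$, set
$$(V_t)_{ii}=\frac{\hat m_{ii}}{\sqrt{\hat v_{ii}}+\varepsilon},\qquad (V_t)_{ij}=\frac{c\,\hat m_{ij}}{\sqrt{2\hat v_{ij}}+\varepsilon}\quad(i\ne j).$$
5. Set $X_{t+1}=L_te^{-\alpha_tV_t}L_t^T$.

---

These operations preserve the equations defining $\mathfrak p$, so the iterates remain in $\mathcal M$. If $g_t$ is constantly equal to $G$, then $V_t=\nabla H(G)$, where

$$H(G)=\sum_ih(G_{ii})+\sum_{i\ne j}k(G_{ij}),\qquad k(s)=\tfrac c2\,h(\sqrt2s). \tag{8}$$

Unlike $Q$, the function $H$ depends on the basis.

### 3.2 Convergence Analysis

We make the following assumptions.

**Assumption 3.1.** *$F$ is a $C^2$ function on a Cholesky space $\mathcal M$, with $\|G(X)\|\le G_\infty$ and $0\preceq\operatorname{Hess}F(X)\preceq K\,\mathrm{id}$ for all $X$.*

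**Assumption 3.2.** *The stepsizes are positive and nonincreasing, and $\tau_T=\sum_{t\le T}\alpha_t\to\infty$.*

**Assumption 3.3.** *$H(G)\ge Q(G)$ for all $G\in\mathfrak p$.*

**Assumption 3.4.** *$g_t=G_t+N_t$, where $\|N_t\|\le2G_\infty$ and $\nu_T=\sum_{t\le T}\alpha_t\|N_t\|^2=o(\tau_T)$.*

Assumption 3.3 is a condition on the gain. By Lemma 6.1, it holds on every Cholesky space if $c\ge\sqrt2$, and on products of hyperbolic and Euclidean spaces if $c\ge1$. Assumption 3.4 covers exact gradients and errors that vanish, as with growing batches. Throughout, $C$ and $\bar\alpha$ denote positive constants that depend only on $n,c,\varepsilon,\beta_1,\beta_2,G_\infty,K$. The value of $C$ may change from line to line.

**Theorem 3.5** (Implicit bias of RAdam)**.** *Let $\varepsilon>0$ and suppose that Assumptions 3.1–3.4 hold. There is $\bar\alpha>0$ such that the following statements hold whenever $\alpha_1\le\bar\alpha$.*

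*(a) For every $Y\in\mathcal M$ and $T\ge1$,*

$$\frac1{\tau_T}\sum_{t=1}^T\alpha_t\Big(Q(G_t)+\frac1C\|\operatorname{off}G_t\|^2\Big)\le Q(G(Y))+\frac{C\big(1+d(X_1,Y)+\nu_T\big)}{\tau_T}. \tag{9}$$

*(b) Problem (6) has a unique solution $\xi_*$, its optimal value is $-q_*$, and*

$$d\big(X_{T+1},e^{\tau_T\xi_*}\big)=o(\tau_T),\qquad\frac{\log X_{T+1}}{\tau_T}\to\xi_*. \tag{10}$$

*(c) There is a diagonal matrix $D_*$ such that $-\varphi(D_*)$ has the same eigenvalues as $\xi_*$ and*

$$\frac1{\tau_T}\sum_{t=1}^T\alpha_t\|G_t-D_*\|^2\to0.$$

*Proof.* See Appendix 6.2.5. □

Comparing Theorem 3.5 with the results of Hirai & Sakabe (2024) and Hirai (2025b), the limit has the same kind of intrinsic description, although the update is not intrinsic and has momentum. The mechanism is that the Cholesky factors of the steps are multiplied together, and the growth rate of a product of triangular matrices is bounded in terms of the diagonal entries alone. Off-diagonal updates therefore decrease $F$ without adding to the speed of escape. Convexity limits how fast $F$ can decrease at a given speed, so the off-diagonal gradients must die out.

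**Corollary 3.6.** *Under the hypotheses of Theorem 3.5, the following statements hold.*

*(i) Let $A$ be invertible with $A\mathcal MA^T=\mathcal M$. Let $\{X_t'\}$ be a run on the objective $X\mapsto F(AXA^T)$, with the same $\varepsilon$ and stepsizes, that also satisfies these hypotheses. Its initial point, decay rates and gain may be different. Then $d(AX'_{T+1}A^T,X_{T+1})=o(\tau_T)$.*

*(ii) If $\mathcal M=\mathcal S^n_{++}$ and $\alpha_t\to0$, then the spectral method (5) satisfies $d(Y_{T+1},X_{T+1})=o(\tau_T)$.*

*(iii) We have $\|\xi_*\|_{\rm op}<1$ and $-F^\infty(\xi_*)\ge\gamma-n\varepsilon$. If $\gamma>0$, the Thompson margin of $X_t$ converges to a number in $[\gamma-n\varepsilon,\gamma]$.*

*Proof.* See Appendix 6.2.6. □

If $\gamma=0$, then $\xi_*=0$ and (10) only says that the escape is sublinear. This would happen if we applied Theorem 3.5 directly to an exponential loss $\sum_{j=1}^me^{f_j(X)}$, whose gradient tends to zero. As in Zhang et al. (2024), we study such losses with $\varepsilon=0$.

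If every $f_j$ satisfies Assumption 3.1, then so does $F=\log\sum_je^{f_j}$. Moreover, $-F$ is within $\log m$ of the unnormalized margin $\min_j(-f_j)$, and $\gamma>0$ expresses separability. The exponential loss is the case $\ell=\exp$ of the next theorem.

**Theorem 3.7** (Margin maximization)**.** *Let $\varepsilon=0$ and $\beta_1=\beta_2$, and suppose that Assumptions 3.1–3.3 hold. Let $\ell:\mathbb R\to\mathbb R$ satisfy $\ell'>0$, with $\log\ell'$ being $1$-Lipschitz. Run Algorithm 1 on $\ell\circ F$, so that $g_t=\ell'(F(X_t))G_t$. There is $\bar\alpha>0$ such that, whenever $\alpha_1\le\bar\alpha$,*

$$-F(X_{T+1})\ge\gamma\tau_T-CB_T,\qquad\|\log X_{T+1}\|_{\rm op}\le\tau_T+CB_T, \tag{11}$$

*where $B_T=|F(X_1)|+d(I,X_1)+\log(2+\tau_T)+\sum_{t\le T}\alpha_t^2$. In particular, if $\gamma>0$ and $\alpha_t\to0$, the Thompson margin of $X_t$ converges to its optimal value $\gamma$. For $\alpha_t=\alpha_1/\sqrt t$ it is at least $\gamma-O(\log t/\sqrt t)$.*

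*Proof.* See Appendix 6.2.7. □

Comparing Theorem 3.7 with the Euclidean results, on diagonal matrices it gives the $\ell_\infty$ margin of Zhang et al. (2024). On the flat space $\mathcal S^n$, their theorem leads to the largest-entry norm. On the curved space $\mathcal S^n_{++}$, the same entrywise rule leads to the spectral norm, which in flat space is the bias of Muon (Fan et al., 2025).

## 4 EXAMPLES

The objectives below are built from the functions $\log(a^TXa)$ and $\log\det X$. Along a geodesic $Le^{sV}L^T$, the first is a log-sum-exp of the eigenvalues of $sV$, and the second is affine. Hence all of these objectives satisfy Assumption 3.1.

### 4.1 Robust Subspace Recovery

Given nonzero vectors $a_1,\dots,a_m\in\mathbb R^n$, the objective of Tyler (1987) is

$$F(X)=\frac1m\sum_{j=1}^m\log(a_j^TXa_j)-\frac1n\log\det X.$$

Define the excess of a subspace $E$ by $\operatorname{ex}(E)=\frac1m\#\{j:a_j\in E\}-\frac1n\dim E$. Let $E_s(\xi)$ be the sum of the eigenspaces of $\xi$ with eigenvalue at most $s$. The exponential growth rate of $a^Te^{u\xi}a$ as $u\to\infty$ is $\min\{s:a\in E_s(\xi)\}$. Therefore

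$$-F^\infty(\xi)=\int_{\mathbb R}\operatorname{ex}(E_s(\xi))\,ds.$$

Taking $\xi=-I$ on $E$ and $\xi=I$ on $E^\perp$ in (7) gives $\gamma\ge2\max\operatorname{ex}$. By Corollary 3.6(iii),

$$\int_{-1}^1\operatorname{ex}(E_s(\xi_*))\,ds\ge2\max\operatorname{ex}-n\varepsilon.$$

Every excess is a multiple of $1/(mn)$. Thus, if $c\ge\sqrt2$ and $\varepsilon<2/(mn^2)$, one of the subspaces $E_s(\xi_*)$ has maximum excess. The limit of RAdam reveals such a subspace regardless of its position relative to the axes.

### 4.2 Necessity of the Gain and the Frame

**Proposition 4.1.** *Let $\mathcal M=\mathcal S^n_{++}$ with $n\ge2$, and let $0<c<\sqrt2$. For every sufficiently small $\varepsilon>0$, all $\beta_1,\beta_2$ and all sufficiently small $\alpha_1$, the conclusion of Corollary 3.6(i) fails for some objective satisfying Assumption 3.1. It fails with exact gradients, $X_1=X_1'=I$ and an orthogonal matrix $A$.*

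**Proposition 4.2.** *In Algorithm 1 on $\mathcal S^n_{++}$ with $n\ge2$, replace $L_X$ by $X^{1/2}$, or parallel transport the frame along the iterates. Take $\varepsilon=0$, $X_1=I$ and exact gradients of*

$$F(X)=\log(a^TXa)+\log\det X,\qquad a=(1,\dots,1)^T/\sqrt n.$$

*Then $\gamma=n+1$, but every $X_t$ with $t>1$ has Thompson margin $1+n/(1+(n-1)c/\sqrt2)$. For $c\ge\sqrt2$ this is at most $2$.*

Both propositions are proved in Appendix 6.3.

## 5 CONCLUSIONS

This paper determines the implicit bias of coordinate-wise Adam on SPD and hyperbolic manifolds. With the Cholesky frame and a sufficient off-diagonal gain, the algorithm diagonalizes its own gradients and escapes along an intrinsically defined ray. On SPD matrices the sharp threshold for the gain is $\sqrt2$, so the algorithm of Anonymous (2026) needs this one modification. The analysis does not cover fixed-size mini-batches, nonconvex objectives or the usual frame of the Poincaré ball. These cases, and last-iterate convergence in Theorem 3.5(c), remain open.

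## 6 APPENDIX

### 6.1 Riemannian Manifolds

#### 6.1.1 SPD manifold

For an invertible matrix $B$, let $\mu(B)=\lambda(\log BB^T)$. Then $\lambda(\Xi_X(Y))=\mu(L_X^{-1}L_Y)$. We write $x\prec y$ for majorization and use the following standard facts (Bhatia, 1997; 2007; Ando & Hiai, 1994).

**(F1)** $\mu(AB)\prec\mu(A)+\mu(B)$ and $\|\mu(AB)-\mu(B)\|_\infty\le\|\mu(A)\|_\infty$.

**(F2)** $\mu(e^A)\prec\lambda(A+A^T)$. This follows from (F1) and the Lie product formula for the symmetric and skew-symmetric parts of $A$.

**(F3)** If $x\prec y$ and $g$ is convex, then $\sum g(x_i)\le\sum g(y_i)$. For $U,V\in\mathcal S^n$, the diagonal of $V$ is majorized by $\lambda(V)$, and $\langle U,V\rangle\le\langle\lambda(U),\lambda(V)\rangle$.

**(F4)** $\|\log X-\log Y\|\le d(X,Y)$. The geodesic midpoint $Z$ of $X$ and $Y$ satisfies

$$\lambda(\log Z)\prec\tfrac12\lambda(\log X)+\tfrac12\lambda(\log Y),\qquad\|\log Z\|^2\le\tfrac12\|\log X\|^2+\tfrac12\|\log Y\|^2-\tfrac14d(X,Y)^2.$$

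The manifold $\mathcal S^n_{++}$ is the Cholesky space with $\mathfrak p=\mathcal S^n$. Products of Cholesky spaces are formed with block-diagonal matrices. In particular, the diagonal matrices give $\mathbb R^n$.

#### 6.1.2 Hyperbolic space

Let $n\ge3$. Define the symmetric matrix $J$ by $Je_1=-e_n$, $Je_n=-e_1$ and $Je_i=e_i$ otherwise. The space $\mathfrak p=\{V\in\mathcal S^n:JVJ=-V\}$ consists of the matrices

$$V=a(e_1e_1^T-e_ne_n^T)+b(e_1+e_n)^T+(e_1+e_n)b^T,\qquad a\in\mathbb R,\quad b\perp e_1,e_n. \tag{12}$$

The eigenvalues of such a matrix are $\pm\sqrt{a^2+2\|b\|^2}$ and $n-2$ zeros.

The manifold $\exp\mathfrak p$ consists of the SPD elements of the Lorentz group $\{B:B^TJB=J\}$. It is a hyperbolic space of dimension $n-1$. By the Iwasawa decomposition (Helgason, 1978), the lower triangular elements of this group with positive diagonal act simply transitively on it, so it is a Cholesky space.

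These elements are the translations and dilations of the upper half-space model, and the Cholesky frame is the normalized coordinate frame of that model. Up to constant rescalings of the metric and the objective, Algorithm 1 with $c=1$ is ordinary Adam applied to the orthonormal coordinates $(a,\sqrt2b)$.

### 6.2 Convergence Analysis

#### 6.2.1 Lemma 6.1

**Lemma 6.1.** *For every $\varepsilon\ge0$, Assumption 3.3 holds if $c\ge\sqrt2$. On products of hyperbolic and Euclidean spaces it holds if $c\ge1$.*

*Proof.* The function $\tilde h(x)=h(\sqrt x)$ vanishes at $0$ and has the decreasing derivative $1/(2\sqrt x+2\varepsilon)$. It is therefore concave and subadditive. By (F3),

$$Q(G)=\operatorname{tr}\tilde h(G^2)\le\sum_i\tilde h\Big(\sum_jG_{ij}^2\Big)\le\sum_{i,j}h(G_{ij}).$$

Convexity gives $h(\sqrt2s)\ge\sqrt2h(s)$, so $k\ge h$ when $c\ge\sqrt2$. This proves the first claim.

For a matrix of the form (12) and $c\ge1$,

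$$Q(V)=2\tilde h(a^2+2\|b\|^2)\le2h(a)+2\sum_ih(\sqrt2b_i)\le H(V).$$

Finally, $Q=H$ on diagonal matrices, and both functions are additive over diagonal blocks. □

#### 6.2.2 Lemma 6.2

**Lemma 6.2.** *Let $W\in\mathcal S^n$ with $\|W\|\le1$, and let $w=\|\operatorname{off}W\|$. Write the Cholesky factor of $e^W$ as $e^A$, with $A$ lower triangular. Then $U=e^{-A}e^{W/2}$ is orthogonal, and*

$$\|U-I\|\le Cw,\qquad\|\operatorname{off}A\|\le Cw,\qquad\|2\operatorname{dg}A-\operatorname{dg}W\|\le Cw^2,$$

*where $C$ depends only on $n$.*

*Proof.* The identity $e^Ae^{A^T}=e^W$ gives $UU^T=I$. The matrix $A$ is the principal logarithm of a matrix with positive eigenvalues, so $A$ and $U$ are smooth functions of $W$. For diagonal $W$ we have $A=W/2$ and $U=I$, which gives the first two bounds.

If $S$ is diagonal with entries $\pm1$, then $A(SWS)=SA(W)S$. Hence, for diagonal $W_0$ and $i\ne j$, the diagonal of $A(W_0+s(e_ie_j^T+e_je_i^T))$ is an even function of $s$. All off-diagonal partial derivatives of $\operatorname{dg}A$ therefore vanish at $W_0$. Taylor's theorem gives the third bound. □

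In both theorems $\|V_t\|\le C$. For $\varepsilon>0$ this holds because $g_t$ is bounded. For $\beta_1=\beta_2$ it holds because $|\hat m_{ij}|\le\sqrt{\hat v_{ij}}$, by Jensen's inequality. We take $\bar\alpha\le1$ so small that $\alpha_t\|V_t\|\le1$.

Let $A_t$ and $U_t$ be the matrices of Lemma 6.2 for $W=-\alpha_tV_t$, and put

$$w_t=\|\operatorname{off}V_t\|,\qquad\Delta_t=\|G_{t+1}-G_t\|.$$

Then $L_{t+1}=L_te^{A_t}$.

The parallel fields along the geodesic $L_te^{sW}L_t^T$ are $L_te^{sW/2}Ve^{sW/2}L_t^T$, with $V\in\mathfrak p$ fixed. Let $G_t^+$ be the coordinates of $\operatorname{grad}F(X_{t+1})$ in this parallel frame. Let $\mathcal H_t$ be the average of the Hessian over the step, in the same frame, so that $0\preceq\mathcal H_t\preceq K\,\mathrm{id}$. Since $L_te^{W/2}=L_{t+1}U_t$,

$$G_{t+1}=U_tG_t^+U_t^T,\qquad G_t-G_t^+=\alpha_t\mathcal H_tV_t,\qquad\Delta_t\le\|G_t^+-G_t\|+C\alpha_tw_t\le C\alpha_t. \tag{13}$$

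#### 6.2.3 Lemma 6.3

The next lemma makes the off-diagonal parts of all steps small, at a cost independent of $T$. The diagonal similarity in its proof is classical (Horn & Johnson, 2013, Lemma 5.6.10). The link between triangular products and geodesic rays also underlies the theory of Lyapunov regularity (Kaimanovich, 1989).

**Lemma 6.3.** *For every $\delta\in(0,1]$ there are matrices $\tilde V_t\in\mathcal S^n$ with*

$$\|\operatorname{dg}(\tilde V_t-V_t)\|\le C\alpha_tw_t^2,\qquad\|\operatorname{off}\tilde V_t\|\le C\delta w_t,$$

*such that for all $Y$ and $T$ there is a vector $z$ with*

$$\lambda\big(\Xi_Y(X_{T+1})\big)\prec z+\sum_{t=1}^T\alpha_t\lambda(-\tilde V_t),\qquad\|z\|\le d(Y,X_1)+C\log(1/\delta).$$

*Here $C$ depends only on $n$.*

*Proof.* Let $S=\operatorname{diag}(\delta,\delta^2,\dots,\delta^n)$ and $\tilde A_t=SA_tS^{-1}$. This similarity multiplies the entry $(i,j)$ by $\delta^{i-j}$. Since $A_t$ is lower triangular, Lemma 6.2 shows that $\tilde V_t=-(\tilde A_t+\tilde A_t^T)/\alpha_t$ satisfies the first two bounds. Moreover,

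$$L_Y^{-1}L_{T+1}=(L_Y^{-1}L_1)\,S^{-1}e^{\tilde A_1}\cdots e^{\tilde A_T}S.$$

Apply (F1) and (F2), and take $z=\mu(L_Y^{-1}L_1)+\mu(S^{-1})+\mu(S)$. □

#### 6.2.4 Lemma 6.4

For a sequence $x$, write $\Sigma[x]=\sum_{t=1}^T\alpha_tx_t$. For $\varepsilon>0$, let $\Phi=\nabla H$, which is a bounded Lipschitz map. Define

$$\omega_t=\|\operatorname{off}G_t\|,\qquad\eta_t=\|V_t-\Phi(G_t)\|,\qquad\kappa_t=\langle G_t-G_t^+,V_t\rangle.$$

Since $\|\operatorname{off}\Phi(G_t)\|\le C\omega_t$, we have $w_t\le C\omega_t+\eta_t$. By (13), $\kappa_t\ge0$ and $\|G_t^+-G_t\|^2\le K\alpha_t\kappa_t$. Convexity along each step gives $F(X_t)-F(X_{t+1})\ge\alpha_t\langle G_t^+,V_t\rangle$, so

$$F(X_1)-F(X_{T+1})\ge\Sigma[\langle G,V\rangle]-\Sigma[\kappa]. \tag{14}$$

The following lemma allows constant stepsizes. It uses $H(G_t)$ as a potential, as in dual space preconditioning (Maddison et al., 2021).

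**Lemma 6.4.** *Let $\varepsilon>0$ and suppose that Assumptions 3.1, 3.2 and 3.4 hold. If $\alpha_1$ is sufficiently small, then*

$$\Sigma[\kappa+\eta^2]\le C\big(1+\nu_T+\alpha_1\Sigma[\omega^2]\big).$$

*Proof.* Let $\beta=\max(\beta_1,\beta_2)$. An entry of $\hat m$ is a weighted mean of the corresponding entries of $g_1,\dots,g_t$. The square root of an entry of $\hat v$ is a weighted root mean square of them. In both cases the weight of $g_s$ is at most $\beta^{t-s}$. The map $(x,y)\mapsto x/(y+\varepsilon)$ is Lipschitz for bounded $x$ and $y\ge0$. Hence the inequalities of Jensen and Minkowski give

$$\eta_t^2\le C\sum_{s\le t}\beta^{t-s}\|g_s-G_t\|^2\le C\sum_{s\le t}\beta^{t-s}\Big(\|N_s\|^2+(t-s)\sum_{j=s}^{t-1}\Delta_j^2\Big). \tag{15}$$

Multiply by $\alpha_t$ and sum. The stepsizes are nonincreasing and $\sum_ii^2\beta^i<\infty$, so $\Sigma[\eta^2]\le C(\nu_T+\Sigma[\Delta^2])$. By (13), $\Delta_t^2\le C\alpha_1(\kappa_t+\eta_t^2+\omega_t^2)$. Therefore

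$$\Sigma[\eta^2]\le C\nu_T+C\alpha_1\Sigma[\kappa+\eta^2+\omega^2]. \tag{16}$$

Next we bound $\kappa_t$. Put $u_t=\|G_t^+-G_t\|$. Smoothness of $H$ gives

$$H(G_{t+1})-H(G_t)\le\langle\Phi(G_t),G_t^+-G_t\rangle+\langle\Phi(G_t),G_{t+1}-G_t^+\rangle+C\Delta_t^2.$$

The first inner product is at most $-\kappa_t+\eta_tu_t$. For the second, let $\Omega=U_t-I$. Then $\|\Omega\|\le C\alpha_tw_t$ and $\Omega+\Omega^T=-\Omega\Omega^T$. It follows from (13) that

$$\big\|G_{t+1}-G_t^+-(\Omega G_t-G_t\Omega)\big\|\le C\big(\|\Omega\|u_t+\|\Omega\|^2\big).$$

The diagonal parts of $G_t$ and $\Phi(G_t)$ commute, so

$$|\langle\Phi(G_t),\Omega G_t-G_t\Omega\rangle|\le\|\Omega\|\,\|G_t\Phi(G_t)-\Phi(G_t)G_t\|\le C\alpha_tw_t\omega_t.$$

Combining these estimates with $u_t^2\le K\alpha_1\kappa_t$ yields

$$\kappa_t\le H(G_t)-H(G_{t+1})+C\eta_t^2+C\alpha_1(\kappa_t+\omega_t^2).$$

Since $H\ge0$ and the stepsizes are nonincreasing, $\sum_t\alpha_t(H(G_t)-H(G_{t+1}))\le\alpha_1H(G_1)\le C$. Together with (16), this gives

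$$\Sigma[\kappa+\eta^2]\le C(1+\nu_T)+C\alpha_1\Sigma[\kappa+\eta^2+\omega^2].$$

The claim follows once $C\alpha_1\le1/2$. □

#### 6.2.5 Proof of Theorem 3.5

The entries of $V_t$ may leave the domain of $h^*$, so we first modify $h$ outside the range of the gradients. Let $\bar h$ be the even function with $\bar h(0)=0$ and

$$\bar h''(s)=\frac{\varepsilon}{(\min(|s|,G_\infty)+\varepsilon)^2}.$$

Then $\bar h\ge h$, with equality on $[-G_\infty,G_\infty]$. Its conjugate $r$ is even and satisfies $\varepsilon\le r''\le\Lambda:=(G_\infty+\varepsilon)^2/\varepsilon$. Also $r\le h^*$, with equality on $\varphi([-G_\infty,G_\infty])$. Put $R(V)=\operatorname{tr}r(V)$ and $\tau=\tau_T$.

**Step 1: the decrease in one step.** Let $|s|\le G_\infty$ and $v\in\mathbb R$. Since $r'(\varphi(s))=s$ and $r''\le\Lambda$,

$$sv\ge h(s)+r(v)-\tfrac\Lambda2(v-\varphi(s))^2.$$

Choose $\theta>0$ with $k''\ge8\theta$ on $[-G_\infty,G_\infty]$. Then $sk'(s)\ge k(s)+4\theta s^2$, and hence

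$$sv\ge k(s)+3\theta s^2-\tfrac1{4\theta}(v-k'(s))^2.$$

Apply the first inequality to the diagonal entries and the second to the others. By Assumption 3.3,

$$\langle G_t,V_t\rangle\ge Q(G_t)+R(\operatorname{dg}V_t)+3\theta\omega_t^2-C\eta_t^2. \tag{17}$$

**Step 2: the displacement.** Applying (F3) to the convex function $\frac\Lambda2s^2-r(s)$ shows that

$$R(V)\le R(\operatorname{dg}V)+\tfrac\Lambda2\|\operatorname{off}V\|^2.$$

The matrices of Lemma 6.3 therefore satisfy

$$R(\tilde V_t)\le R(\operatorname{dg}V_t)+C(\alpha_1+\delta^2)(\omega_t^2+\eta_t^2),$$

with $C$ independent of $\delta$ and $\alpha_1$. Fix $\delta$ and reduce $\bar\alpha$ so that $C(\bar\alpha+\delta^2)\le\theta$.

Let $b=1+d(X_1,Y)$, so that $\|z\|\le Cb$ in Lemma 6.3. The vector $y=\sum_t\alpha_t\lambda(-\tilde V_t)$ has norm at most $C\tau$. Using (F3), the bound $r''\le\Lambda$ and Jensen's inequality, in this order, we obtain

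$$\begin{aligned}\tau R\big(\Xi_Y(X_{T+1})/\tau\big)&\le\tau\sum_ir\Big(\frac{y_i+z_i}\tau\Big)\le\tau\sum_ir\Big(\frac{y_i}\tau\Big)+C\Big(b+\frac{b^2}\tau\Big)\\&\le\Sigma[R(\operatorname{dg}V)]+\theta\,\Sigma[\omega^2+\eta^2]+C\Big(b+\frac{b^2}\tau\Big).\end{aligned}$$

Combine this with (14) and (17). There remain a surplus $2\theta\Sigma[\omega^2]$ and an error $C\Sigma[\kappa+\eta^2]$. By Lemma 6.4, after reducing $\bar\alpha$ once more, this error is at most $C(1+\nu_T)+\theta\Sigma[\omega^2]$. We arrive at

$$F(X_{T+1})-F(X_1)+\tau R\big(\Xi_Y(X_{T+1})/\tau\big)+\Sigma[Q(G)+\theta\omega^2]\le C\Big(b+\frac{b^2}\tau+\nu_T\Big). \tag{18}$$

**Step 3: proof of (a).** By (3), (F3) and the Fenchel–Young inequality, all $Y,Z\in\mathcal M$ satisfy

$$F(Z)+\tau R\big(\Xi_Y(Z)/\tau\big)\ge F(Y)-\tau Q(G(Y)). \tag{19}$$

Insert (19) with $Z=X_{T+1}$ into (18), and use $|F(X_1)-F(Y)|\le G_\infty b$. This proves (9) when $\tau\ge b$. When $\tau<b$, inequality (9) holds because its left side is at most $C$.

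**Step 4: the limiting ray.** Define

$$\Psi_T(Z)=\frac{F(Z)}{\tau_T}+R\Big(\frac{\log Z}{\tau_T}\Big).$$

Let $Z_T\in\mathcal M$ satisfy $d(I,Z_T)=O(\tau_T)$. For fixed $Y$, (F1) shows that $\lambda(\Xi_Y(Z_T))-\lambda(\log Z_T)$ is bounded. Divide (19) by $\tau_T$, let $T\to\infty$, and then optimize over $Y$. This gives

$$\liminf_{T\to\infty}\Psi_T(Z_T)\ge-q_*. \tag{20}$$

Call such a sequence *efficient* if $\limsup\Psi_T(Z_T)\le-q_*$. The sequence $X_{T+1}$ is efficient, by (18) with $Y=I$ and the bound $\|V_t\|\le C$.

Let $Z_T$ and $Z_T'$ be efficient, with midpoints $Z_T''$. The function $r(s)-\frac\varepsilon2s^2$ is convex. Thus (F3), (F4) and the convexity of $F$ give

$$\Psi_T(Z_T'')\le\tfrac12\Psi_T(Z_T)+\tfrac12\Psi_T(Z_T')-\frac{\varepsilon\,d(Z_T,Z_T')^2}{8\tau_T^2}.$$

Applying (20) to $Z_T''$, we conclude that

$$d(Z_T,Z_T')=o(\tau_T)\quad\text{for any two efficient sequences.} \tag{21}$$

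We now use the limit-point argument of Hirai & Sakabe (2024). Let $\xi_*$ be a limit point of the bounded sequence $\xi_T=\log X_{T+1}/\tau_T$. For $0<s\le\tau_T$, convexity gives

$$\frac{F(e^{s\xi_T})-F(I)}s+R(\xi_T)\le\Psi_T(X_{T+1})-\frac{F(I)}{\tau_T}.$$

Pass to the limit along the subsequence, and then let $s\to\infty$. We obtain $F^\infty(\xi_*)+R(\xi_*)\le-q_*$.

For every $\xi\in\mathfrak p$ we have $\Psi_T(e^{\tau_T\xi})\to F^\infty(\xi)+R(\xi)$. By (20), $\xi_*$ therefore minimizes $F^\infty+R$, with value $-q_*$. For each minimizer $\xi$ the sequence $e^{\tau_T\xi}$ is efficient, so (21) and (F4) give (10) with $\xi$ in place of $\xi_*$. In particular, the minimizer is unique.

**Step 5: proof of (b).** It remains to replace $R$ by $Q^*$. Define $p\in\mathbb R^n$ by $\bar h'(p)=\lambda(-\xi_*)$. Fix $Y$ and let $x=\lambda(G(Y))$. Apply (3) with $Z=e^{s\xi_*}$, use (F3) and (F1), and let $s\to\infty$. This gives $-F^\infty(\xi_*)\le\langle x,\bar h'(p)\rangle$. Since $\bar h''\ge1/\Lambda$,

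$$q_*=-F^\infty(\xi_*)-R(\xi_*)\le\sum_i\big(\bar h(p_i)+\bar h'(p_i)(x_i-p_i)\big)\le Q(G(Y))-\frac{\|\lambda(G(Y))-p\|^2}{2\Lambda}. \tag{22}$$

Hence $\lambda(G(Y))\to p$ along any sequence with $Q(G(Y))\to q_*$. Consequently,

$$\|p\|\le G_\infty,\qquad\|p\|_1\ge\gamma,\qquad q_*=\sum_ih(p_i),\qquad\lambda(-\xi_*)=\varphi(p). \tag{23}$$

In particular, $R(\xi_*)=Q^*(\xi_*)$. Since $R\le Q^*$ everywhere, $\xi_*$ is also the unique solution of (6), with the same value.

**Step 6: proof of (c).** By the average of a sequence $x$ we mean $\Sigma[x]/\tau_T$. Part (a), with $Y$ arbitrary, shows that the averages of $Q(G_t)-q_*$ and $\omega_t^2$ tend to zero. By (22) and Lemma 6.4, so do the averages of $\|\lambda(G_t)-p\|^2$, $\eta_t^2$ and $w_t^2$.

Write $\xi_*=P\Gamma P^T$, with $P$ orthogonal and $\Gamma$ diagonal and nonincreasing. Gaussian elimination gives $P=M\Pi B$, where $M$ is unit lower triangular, $\Pi$ is a permutation matrix and $B$ is upper triangular. The matrices $e^{-s\Gamma/2}B^{\pm1}e^{s\Gamma/2}$ are bounded for $s\ge0$. Therefore $e^{s\xi_*}$ stays at bounded distance in $\mathcal S^n_{++}$ from $Me^{s\Gamma'}M^T$, where $\Gamma'=\Pi\Gamma\Pi^T$. Define the diagonal matrix $D_*$ by $\varphi(D_*)=-\Gamma'$.

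Consider the map $\Theta(X)=2\log\operatorname{dg}L_X$. By Lemma 6.2, its differential sends $L_XVL_X^T$ to $\operatorname{dg}V$, so it is $1$-Lipschitz. Since $\Theta(Me^{s\Gamma'}M^T)=s\Gamma'$, part (b) gives $\Theta(X_{T+1})/\tau_T\to\Gamma'$. On the other hand,

$$\Theta(X_{t+1})-\Theta(X_t)=2\operatorname{dg}A_t=-\alpha_t\big(\varphi(\operatorname{dg}G_t)+O(\eta_t+w_t^2)\big).$$

Thus the average of $\varphi(\operatorname{dg}G_t)$ tends to $\varphi(D_*)$.

By Weyl's inequality, $\|\lambda(\operatorname{dg}G_t)-\lambda(G_t)\|_\infty\le\omega_t$. Hence the average of $\|\varphi(\operatorname{dg}G_t)\|^2$ tends to $\|\varphi(p)\|^2=\|\varphi(D_*)\|^2$. Expanding the square shows that the average of $\|\varphi(\operatorname{dg}G_t)-\varphi(D_*)\|^2$ tends to zero. Since $\varphi'\ge1/\Lambda$ on $[-G_\infty,G_\infty]$ and the average of $\omega_t^2$ tends to zero, (c) follows. □

#### 6.2.6 Proof of Corollary 3.6

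(i) The two objectives have the same $q_*$, because their gradients have the same eigenvalues at corresponding points. The sequence $X'_{T+1}$ is efficient for its own objective. By (F1), the difference $\lambda(\log(AX'_{T+1}A^T))-\lambda(\log X'_{T+1})$ is bounded. Hence $AX'_{T+1}A^T$ is efficient for $F$, and (21) applies.

(ii) Let $W_t=\varphi(G(Y_t))$. Then $\langle G(Y_t),W_t\rangle=Q(G(Y_t))+R(W_t)$, so the Hessian bound gives

$$F(Y_{T+1})\le F(Y_1)-q_*\tau_T-\Sigma[R(W)]+C\sum_{t\le T}\alpha_t^2.$$

The last sum is $o(\tau_T)$. By (F1), $\lambda(\log Y_{T+1})\prec\lambda(\log Y_1)+\sum_t\alpha_t\lambda(-W_t)$. As in Step 2, this implies

$$\tau_TR(\log Y_{T+1}/\tau_T)\le\Sigma[R(W)]+O(1).$$

Thus $Y_{T+1}$ is efficient, and (21) applies.

(iii) By (23), $\|\xi_*\|_{\rm op}<1$ and

$$-F^\infty(\xi_*)=q_*+Q^*(\xi_*)=\sum_ip_i\varphi(p_i)\ge\|p\|_1-n\varepsilon\ge\gamma-n\varepsilon.$$

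If $\gamma>0$, then $p\ne0$, so $\xi_*\ne0$ and $-F^\infty(\xi_*)>0$. Since $F$ is Lipschitz, (10) shows that the margin tends to $-F^\infty(\xi_*)/\|\xi_*\|_{\rm op}$. This is at least $\gamma-n\varepsilon$, and it is at most $\gamma$ by (7). □

#### 6.2.7 Proof of Theorem 3.7

Let $\beta=\beta_1=\beta_2$ and $\sigma_t=\ell'(F(X_t))$. We have $\Delta_t\le C\alpha_t$ by (13), and $|\log(\sigma_{t+1}/\sigma_t)|\le C\alpha_t$. Hence, for $s\le t$,

$$\|g_s/\sigma_t-G_t\|\le Ce^{C\alpha_1(t-s)}(t-s)\alpha_s.$$

Define $\varrho_t^2=\sum_{s\le t}\beta^{t-s}\|g_s/\sigma_t-G_t\|^2$, and choose $\bar\alpha$ so that $\beta e^{2C\bar\alpha}<1$. Then $\sum_{t\le T}\varrho_t^2\le C\sum_{t\le T}\alpha_t^2$. The Cauchy–Schwarz inequality gives $\Sigma[\varrho]\le C\sum_{t\le T}\alpha_t^2$.

Fix an entry $x=(G_t)_{ij}$. As in the proof of Lemma 6.4, the numbers $\hat m_{ij}/\sigma_t$ and $\sqrt{\hat v_{ij}}/\sigma_t$ are within $\varrho_t$ of $x$ and $|x|$, respectively. We claim that

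$$x\,\hat m_{ij}/\sqrt{\hat v_{ij}}\ge|x|-2\varrho_t.$$

If $|x|\le\varrho_t$, this follows from $|\hat m_{ij}|\le\sqrt{\hat v_{ij}}$. Otherwise the left side is at least $|x|(|x|-\varrho_t)/(|x|+\varrho_t)\ge|x|-2\varrho_t$.

Sum over the entries and use Assumption 3.3, in which now $Q=\|\cdot\|_{\rm tr}$. We obtain

$$\langle G_t,V_t\rangle\ge H(G_t)-C\varrho_t\ge\gamma-C\varrho_t.$$

Summing $F(X_{t+1})\le F(X_t)-\alpha_t\langle G_t,V_t\rangle+C\alpha_t^2$ now proves the first inequality in (11).

The diagonal entries of $V_t$ lie in $[-1,1]$. The matrices of Lemma 6.3 therefore satisfy $\|\tilde V_t\|_{\rm op}\le1+C(\alpha_t+\delta)$. That lemma, with $Y=I$ and $\delta=1/(2+\tau_T)$, proves the second inequality in (11).

If $\alpha_t\to0$, then $B_T=o(\tau_T)$. For $\gamma>0$, (11) shows that $X_t$ leaves every bounded set and that the margin of $X_{T+1}$ is at least $\gamma-O(B_T/\tau_T)$. Together with (7), this proves convergence to $\gamma$. For $\alpha_t=\alpha_1/\sqrt t$ we have $B_T/\tau_T=O(\log T/\sqrt T)$. □

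### 6.3 Proofs for the Examples

In this section $\rho=c/\sqrt2$.

#### 6.3.1 Proof of Proposition 4.1

First let $n=2$. For a unit vector $a$, define $F_a(X)=\log(a^TXa)-\frac12\log\det X$. Any two of these objectives differ by an orthogonal change of basis. They are Lipschitz, so it suffices to find two whose values decrease at different linear rates.

Suppose $a_2>0$, and let $z$ be the ratio of the first entry of $L_X^Ta$ to the second. Then

$$G_{11}=-G_{22}=\frac{z^2-1}{2(z^2+1)},\qquad G_{21}=\frac z{z^2+1}.$$

For $a=e_2$, the iterates are diagonal and $G_t=\operatorname{diag}(-\frac12,\frac12)$. Thus $-F_a(X_{T+1})=\varphi(\frac12)\tau_T$.

Now take $a=(1,1)^T/\sqrt2$, so that $z_1=1$. By (13) and (15), $\eta_t\le C\alpha_1$. Also $L_{t+1}^Ta=e^{A_t^T}L_t^Ta$ and $A_t+A_t^T=-\alpha_tV_t+O(\alpha_t^2)$. As long as $z_t\in[0,2]$, it follows that

$$z_{t+1}=z_t+\alpha_t\big(\psi(z_t)+O(\alpha_1)\big),\qquad\psi(z)=-z\varphi(G_{11})-k'(G_{21}).$$

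As $\varepsilon\to0$, the function $\psi$ converges locally uniformly to $z-\rho$ on $(0,1)$ and to $-z-\rho$ on $(1,\infty)$.

Let $\vartheta=(1-\rho)/5$. Take $\varepsilon$ so small that $\psi>0$ on $[1-\vartheta,1-\vartheta/2]$, that $\psi<0$ on $[1+\vartheta/2,1+\vartheta]$, and that $\varphi(\frac12)>(1+\rho)/2$. For small $\alpha_1$, the increments of $z_t$ have size at most $\vartheta/2$, and on these two intervals they have the sign of $\psi$. By induction, $|z_t-1|\le\vartheta$ for all $t$.

On this range, $|G_{11}|\le\vartheta$ and $|G_{21}|\le\frac12$. Since $|\varphi|\le1$ and $|k'|\le\rho$, convexity gives

$$F_a(X_t)-F_a(X_{t+1})\le\alpha_t\langle G_t,V_t\rangle\le\alpha_t(2\vartheta+\rho+C\alpha_1)\le\alpha_t\frac{1+\rho}2$$

for small $\alpha_1$. This rate is strictly less than $\varphi(\frac12)$.

For $n>2$, pad $a$ with zeros and add $\frac12\sum_{i>2}\log X_{ii}$ to the objective. The iterates are then the same as above in the leading $2\times2$ block, and equal to the identity elsewhere. □

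#### 6.3.2 Proof of Proposition 4.2

At every point, the gradient is the sum of $I$ and a rank-one orthogonal projector. Hence $\gamma=n+1$.

Let $V=(1-\rho)I+n\rho\,aa^T$, the matrix with diagonal entries $1$ and off-diagonal entries $\rho$. Along the geodesic $e^{-sV}$, the square-root frame coincides with the parallel frame. Since $a$ is an eigenvector of $V$, the gradient in this frame is constantly $I+aa^T$, and all of its entries are positive. By induction, $V_t=V$ and $X_{T+1}=e^{-\tau_TV}$.

The eigenvalue of $V$ at $a$ is $\|V\|_{\rm op}=1+(n-1)\rho$, and $\operatorname{tr}V=n$. Therefore

$$-F(X_{T+1})=\tau_T(\|V\|_{\rm op}+n),\qquad\|\log X_{T+1}\|_{\rm op}=\tau_T\|V\|_{\rm op}.$$

The ratio of these two quantities is the stated margin. □
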